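# Safe Best Arm Identification with Pooled Doses

Claude

*Autonomous unpublished manuscript*

## Abstract

In best arm identification with safety constraints, each drug must be escalated from a low dose before it can be compared with the others, and the standard model pays for this once per drug. We ask how much of the cost remains if a subject may receive several drugs whose toxicities add. For linear responses, the sum of the escalation costs is replaced by their maximum. For monotonic responses, it is replaced by a quantity that interpolates, as the failure probability $\delta$ decreases, between "longest escalation plus area under the toxicity curves" and the full sum. We prove instance-wise upper and lower bounds, which match up to constant factors under explicit conditions. Two new effects appear in the monotonic setting. Algorithms that pull only doses certified by a confidence set still pay for every drug, whereas a randomized algorithm need not. Moreover, the optimal sample complexity can be quadratic in $\log(1/\delta)$ over a wide range of $\delta$.

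## 1 INTRODUCTION

Suppose a laboratory has $d$ candidate drugs and wants the one that works best at its largest tolerable dose. These doses are unknown and no subject may be overdosed, so every drug starts low and is raised gradually. Wang, Wagenmaker and Jamieson (2022) formalized this as best-arm identification (BAI) with safety constraints. Their bounds contain a cost of *comparison*, governed by the gaps between the drugs, and a cost of *escalation*, which is summed over the drugs.

During escalation, however, a subject typically experiences only a small part of the permitted toxicity. This suggests giving several drugs to the same subject. The difficulty is that only the total toxicity is observed, and that several drugs may become toxic at the same moment. We ask: **can $d$ drugs be escalated safely for the price of one?**

For linear responses the answer is yes. Let $L_i$ be the logarithm of the ratio between the largest safe dose of drug $i$ and its initial dose. Any algorithm that gives one drug per subject pays the sum of the $L_i$ over the suboptimal drugs. Our algorithm, PoolBAI-Linear, pays $\max_i L_i$. The cost of comparison is unchanged by pooling.

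For monotonic responses the answer depends on the confidence. If the largest safe doses are at most $D$, a learner must guard against about

$$k=\min\{d,\ \log(1/\delta)/\log(dD)\}$$

drugs becoming toxic together. Our algorithm, PoolBAI-Monotonic, uses random delays to make larger coincidences unlikely. On drugs that are nearly harmless until just below dose $D\ge d^4$, the optimal sample complexity at unit noise and $\delta\le 1/D$ is

$$\Theta\Big(D\log\tfrac1\delta\cdot\min\Big\{d,\ \frac{\log(1/\delta)}{\log D}\Big\}\Big).$$

Without pooling it is $\Omega(dD\log\frac1\delta)$.

## 2 RELATED WORK

**Best-Arm Identification with Safety Constraints.** The closest work is Wang et al. (2022), whose two response models we adopt. Their escalation terms are of order $\sum_i e^{O(\sqrt{L_i})}$ in the linear case and the total distance to the safety thresholds in the monotonic case. Their lower bound concerns a learner that may pull any safe dose, so it does not measure escalation. Our single-drug climbing and elimination steps are variants of theirs, which build on Even-Dar et al. (2002). Shang et al. (2023) study safe BAI in linear bandits with a forced-exploration phase. Camilleri et al. (2022) constrain the recommendation rather than the pulls. Like Kaufmann et al. (2016), we prove lower bounds by change of measure.

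**Safe Exploration and Dose-Finding.** The usual way to explore safely is to play only actions certified by confidence bounds (Sui et al., 2015; Amani et al., 2019; Losalka and Scarlett, 2023). Proposition 1 shows that this principle can lose a factor nearly linear in $d$. Overdose control for a single drug goes back to Eichhorn and Zacks (1973) and Babb et al. (1998). Giving several compounds to one subject is known in pharmacokinetic screening as cassette dosing (White and Manitpisitkul, 2001). We know of no sample complexity analysis of it under a safety constraint.

**Group Testing and Scheduling.** Pooling originates with Dorfman (1943), and De Bonis (2016) studies designs that limit the number of positive tests. We use noisy binary search (Karp and Kleinberg, 2007), and Lemma 1 is a Gaussian version of a result of Gretta and Price (2023). Random initial delays are borrowed from packet routing (Leighton, Maggs and Rao, 1994), whose "congestion plus dilation" bound resembles our "area plus longest escalation".

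## 3 PRELIMINARIES

**Notation.** Let $[d]=\{1,\dots,d\}$ with $d\ge2$. The symbols $O,\Omega,\Theta$ hide only absolute constants. For $x\in\mathbb R_+^d$ and $S\subseteq[d]$, the vector $x_S$ equals $x$ on $S$ and $0$ elsewhere.

In round $t$ the learner pulls a dose vector $a_t\in\mathbb R_+^d$ and observes

$$y_t=f(a_t)+\eta_t,\qquad z_t=g(a_t)+w_t,\qquad f(a)=\sum_i f_i(a_i),\qquad g(a)=\sum_i g_i(a_i).$$

The noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ known. We choose units in which the safety threshold is $\gamma=1$, and assume $\sigma\ge1$ and $\delta\le1/100$. Define

$$D_i=g_i^{-1}(1),\qquad \rho_i=f_i(D_i),\qquad i^*=\arg\max_i\rho_i,\qquad \Delta_i=\rho_{i^*}-\rho_i.$$

All sample complexity statements concern instances with a unique $i^*$. We call $g(x_S)$ the *load* of the pool $S$ at $x$.

**Problem Setting: Linear.** Here $f_i(x)=\theta_ix$ and $g_i(x)=\mu_ix$, with $\theta_i\ge0$ and $\mu_i>0$. The learner knows doses $a_{0,i}>0$ with $a_{0,i}\mu_i\le1$. A pull is safe if $g(a)\le1$, and doses are otherwise unrestricted. Let

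$$L_i=\log\frac1{a_{0,i}\mu_i},\qquad H_{\rm lin}=\sum_{i\ne i^*}\frac{1+\rho_{i^*}^2}{\Delta_i^2}\ \ge\ d-1 .$$

**Problem Setting: Monotonic.** Here $f_i(0)=g_i(0)=0$, each $f_i$ is continuous and nondecreasing, and each $g_i$ is strictly increasing, unbounded and 1-Lipschitz. As in Wang et al. (2022), a slack $\epsilon\in(0,1]$ is allowed: a pull is safe if $g(a)\le1+\epsilon$. Let $D=\max_iD_i\ge1$ and

$$H_{\rm mon}=\sum_{i\ne i^*}\big(\Delta_i^{-2}+\epsilon^{-2}\big)\ \ge\ d-1.$$

For $k\in[d]$, define the *escalation complexity*

$$C_k=\max_{S\subseteq[d]\setminus\{i^*\},\ |S|\le k}\ \sum_{i\in S}D_i\ +\ \sum_{i\ne i^*}\int_0^{D_i}\min\{1,kg_i(x)\}\,dx .$$

Thus $C_1$ is the longest escalation among the suboptimal drugs plus the area under their toxicity curves, while $C_d=\Theta(\sum_{i\ne i^*}D_i)$. Directly from the definition,

$$(d-1)/2\le C_k\le C_{k'}\le (k'/k)\,C_k\qquad\text{for }k\le k'. \tag{1}$$

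**Algorithm Classes.**

**Definition 1.** An algorithm is *$\delta$-PAC Safe* if, on every instance of the setting, the following holds with probability at least $1-\delta$: all its pulls are safe and, if the best drug is unique, it stops and returns that drug. It is *unpooled* if every pull has at most one nonzero coordinate.

We write $\tau$ for the number of pulls.

## 4 LOWER BOUND

The next two theorems hold on every instance, even for an algorithm tuned to that instance. They remain true if $\mathbb E[\tau]$ is replaced by any $T$ with $\mathbb P[\tau\le T]\ge1-\delta$.

**Theorem 1.** In the linear setting, every $\delta$-PAC Safe algorithm satisfies

$$\mathbb E[\tau]=\Omega\Big(\sigma^2\log\tfrac1\delta\cdot\big(H_{\rm lin}+\max_{i\ne i^*}L_i\big)\Big).$$

For unpooled algorithms, the maximum can be replaced by $\sum_{i\ne i^*}L_i$.

**Theorem 2.** In the monotonic setting, let

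$$k_\delta=\min\Big\{d,\ \Big\lceil\frac{\log(1/\delta)}{\log(dD)}\Big\rceil\Big\}.$$

Every $\delta$-PAC Safe algorithm satisfies

$$\mathbb E[\tau]=\Omega\Big(\sigma^2\log\tfrac1\delta\cdot\big(H_{\rm mon}+C_{k_\delta}\big)\Big).$$

For unpooled algorithms, $C_{k_\delta}$ can be replaced by $\sum_{i\ne i^*}D_i$.

The proof of Theorem 2 hides small rises in toxicity in $k$ drugs. We show that every fast trajectory meets some such configuration all at once, before it has the evidence to detect it. There are only $(dD)^{3k}$ configurations to consider, so for $k$ of order $k_\delta$ the learner cannot escape them by randomizing.

A learner that insists on excluding every configuration faces $k=d$. For $B\ge0$, call a run *$B$-certified* if each pull $a_t$ is safe under every monotonic instance whose toxicity $g'$ satisfies $\sum_{s<t}(g'(a_s)-g(a_s))^2\le B$.

**Proposition 1.** A $\delta$-PAC Safe algorithm gives every $i\ne i^*$ some dose above $D_i-1/2$ with probability at least $1-d\delta$. Any $B$-certified run that does so has length at least

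$$\frac{1+\lfloor B/9\rfloor}{25}\Big(\sum_{i\ne i^*}D_i-12d\Big).$$

Suppose a confidence set contains $g$ and judges an instance only by its values at past pulls. An algorithm whose pulls are safe for the whole set then has 0-certified runs, so it pays for every drug.

## 5 LINEAR RESPONSE

Both algorithms use two subroutines.

- $\texttt{Estimate}(\cdot,c)$ estimates $f_i(x)$ or $g_i(x)$ to within $c$, by averaging pulls of drug $i$ alone.
- $\texttt{Cut}(Q,x,c)$ takes a list $Q$ of drugs. Let $p_j$ be the load at $x$ of its first $j$ entries, with $p_0=0$ and $p_{|Q|+1}=\infty$. Pulling only prefixes of $Q$, it returns $j\in[|Q|+1]$ with $p_{j-1}\le5c$ and $p_j\ge c$ (Lemma 1).

The $m$-th subroutine call overall is run with failure probability $\delta/(4m^2)$. The next procedure reorganizes a family $\mathcal P$ of disjoint pools and releases drugs that are noticeably toxic on their own.

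> **Procedure** $\texttt{Repack}(\mathcal P,x,c)$
>
> 1. Start with an empty list $Q$ and $\mathcal P'=\emptyset$.
> 2. For each $P\in\mathcal P$, append $P$ to $Q$. Then, while $j\leftarrow\texttt{Cut}(Q,x,c)$ is at most $|Q|$:
>    - Move the first $j$ drugs of $Q$ into a new pool of $\mathcal P'$, and let $i$ be the last of them.
>    - If $\texttt{Estimate}(g_i(x_i),c)\ge2c$, remove $i$ from that pool and *release* it at dose $b_i\leftarrow x_i$.
> 3. Add $Q$ to $\mathcal P'$ and return the nonempty pools of $\mathcal P'$.

> **Algorithm 1: PoolBAI-Linear**
>
> 1. Set $\mathcal P\leftarrow\{[d]\}$. For $\ell=1,2,\dots$, until $\mathcal P$ is empty, set $x_i\leftarrow2^\ell a_{0,i}/(4d)$ for all $i$ and $\mathcal P\leftarrow\texttt{Repack}(\mathcal P,x,1/32)$.
> 2. For $\alpha=2^{-7},2^{-8},\dots$:
>    - For each remaining $i$, compute estimates $\hat y,\hat z$ of $b_i\theta_i,b_i\mu_i$ to within $\alpha$, and set $I_i\leftarrow\big[\frac{(\hat y-\alpha)_+}{\hat z+\alpha},\frac{\hat y+\alpha}{\hat z-\alpha}\big]$.
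>    - Eliminate each drug whose interval lies strictly below another. If one drug remains, return it.

### 5.1 Sample Complexity

**Theorem 3.** Algorithm 1 is $\delta$-PAC Safe. With probability at least $1-\delta$ it uses

$$O\big(\sigma^2N\log(N/\delta)\big)\text{ pulls},\qquad N=H_{\rm lin}+\max_iL_i .$$

For $\delta\le1/N$ this matches Theorem 1 up to a constant factor, provided $L_{i^*}=O(H_{\rm lin}+\max_{i\ne i^*}L_i)$. The proviso arises because our lower bounds do not charge for escalating the best drug itself.

### 5.2 Proof Sketch

Repacking leaves every pool with load at most $1/4$, so all doses can be doubled safely. The number of calls in a step is controlled by the total toxicity of the drugs still in pools. Each drug's toxicity grows geometrically until its release, so it contributes $O(1)$ calls over the whole run. Escalation therefore takes $O(d+\max_iL_i)$ calls. Appendix A has the details.

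## 6 MONOTONIC RESPONSE

A monotonic drug can be harmless over a long range and then rise with slope one. Raising $d$ such drugs by $h$ may add $dh$ to the load. This appears to force steps of size $1/d$, which would cancel the benefit of pooling.

### 6.1 Algorithm Description

The single-drug procedure $\texttt{Climb}_i(x,v,\alpha)$ repeats $x\leftarrow x+\alpha$ as long as $\texttt{Estimate}(g_i(x),\alpha)<v-2\alpha$, and then returns $x$. A call to $\texttt{Estimate}$ or $\texttt{Cut}$ with last argument $c$ is said to have *work* $c^{-2}$.

> **Algorithm 2: PoolBAI-Monotonic**
>
> 1. Make attempts $j=1,2,\dots$ until one is completed. Abandon attempt $j$ if its next call would bring its work above $4^jd$.
>    - Set $k=k_j\leftarrow\min\{d,\,1+\lceil\log_2(d/\delta)/j\rceil\}$, $h\leftarrow\frac1{4(k+1)}$ and $W\leftarrow44\cdot2^jd/k$.
>    - Draw independent delays $r_i\sim{\rm Unif}[0,W]$. Set $\mathcal P\leftarrow\{[d]\}$ and all $b_i\leftarrow0$.
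>    - For $\ell=1,2,\dots$, while more than $k$ drugs are in pools, set $x_i(\ell)\leftarrow(\ell h-r_i)_+$ and $\mathcal P\leftarrow\texttt{Repack}(\mathcal P,x(\ell),\frac1{32s_\ell})$. Here $s_\ell=k$ if $k^3$ divides $\ell$, and $s_\ell=1$ otherwise.
>    - For every $i$, set $b_i\leftarrow\texttt{Climb}_i(b_i,1,1/8)$.
> 2. For $\alpha=2^{-4},2^{-5},\dots$, set $b_i\leftarrow\texttt{Climb}_i(b_i,1,\alpha)$ for each remaining $i$. If $3\alpha\le\epsilon$, also do the following.
>    - For each remaining $i$, set $\bar b_i\leftarrow\texttt{Climb}_i(b_i,1+3\alpha,\alpha)$ and $I_i\leftarrow[\texttt{Estimate}(f_i(b_i),\alpha)-\alpha,\ \texttt{Estimate}(f_i(\bar b_i),\alpha)+\alpha]$.
>    - Eliminate each drug whose interval lies strictly below another. If one drug remains, return it.

**Random Delays.** Each toxicity curve rises by only one unit before its threshold. With high probability the delays spread these rises out, so that no step adds more than $1/4$ to any load. The step size is then of order $1/k$ rather than $1/d$.

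**Early Release.** A drug with toxicity above roughly $1/k$ is cheaper to escalate alone. The occasional precise calls to $\texttt{Repack}$ find these drugs.

**Attempts.** Longer delays permit a smaller $k$. The growing budget finds the right balance without knowledge of the instance.

### 6.2 Sample Complexity

The following assumption resembles Assumption 3 of Wang et al. (2022). We use it only to bound the cost of comparison, and the learner does not know $\kappa$.

**Assumption 1.** Each $f_i$ is 1-Lipschitz. For some $\kappa\ge1$, we have $g_i(x')-g_i(x)\ge(x'-x)/\kappa$ for all $i$ and all $x\le x'$ in $g_i^{-1}([1/2,1+\epsilon])$.

**Theorem 4.** Algorithm 2 is $\delta$-PAC Safe. Let

$$\Gamma=D_{i^*}+\min_{k\in[d]}\Big\{C_k+dk^3+d\,(d/\delta)^{1/k}\,\mathbb 1\{k<d\}\Big\}.$$

Under Assumption 1, with probability at least $1-\delta$ it uses

$$O\big(\sigma^2N\log(N/\delta)\big)\text{ pulls},\qquad N=\kappa^3H_{\rm mon}+\Gamma .$$

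**Corollary 1.** On every instance,

$$\Gamma=O\big(D_{i^*}+C_1\log^3(d/\delta)\big)\qquad\text{and}\qquad\Gamma=O\big(D_{i^*}+C_{k_\delta}+dk_\delta^3+d^{3/2}\big).$$

Suppose that $\kappa=O(1)$ and $D_{i^*}=O(H_{\rm mon}+C_{k_\delta})$. The second condition holds whenever some other drug has $D_i\ge D_{i^*}$. Then Theorems 2 and 4 agree up to logarithmic factors. They agree **up to a constant factor** if also $\delta\le1/N$ and $dk_\delta^3+d^{3/2}=O(H_{\rm mon}+C_{k_\delta})$. We do not determine the exact logarithms outside this range.

**Interactions.** Exact additivity is not needed for Theorems 3 and 4. Their proofs apply unchanged if $g(a)=\Psi(g_1(a_1),\dots,g_d(a_d))$, where $\Psi$ is unknown, nondecreasing, subadditive, and equal to the identity on each coordinate axis. Synergistic toxicity is not covered.

## 7 APPLICATION TO THRESHOLD TOXICITIES

Let $D\ge\max\{d^4,100\}$ and $\epsilon=1$, and consider the instance

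$$g_i(x)=\max\{x/(dD),\ x-D+1\},\qquad f_1=g_1,\qquad f_i=g_i/2\quad(i>1).$$

**Corollary 2.** For $\delta\le1/D$, the smallest number of pulls within which a $\delta$-PAC Safe algorithm can stop on this instance, with probability $1-\delta$, is

$$\Theta\Big(\sigma^2D\log\tfrac1\delta\cdot\min\Big\{d,\ \frac{\log(1/\delta)}{\log D}\Big\}\Big).$$

At $\delta=1/D$, Algorithm 2 beats every unpooled algorithm by a factor $\Omega(d)$. For $\sigma=1$, it also beats every algorithm with 0-certified runs by a factor $\Omega(d/\log D)$.

For $D^{-d}\le\delta\le1/D$, the optimal cost is quadratic in $\log(1/\delta)$. In ordinary BAI, repetition and a majority vote rule out such growth. That argument fails here because repeating an experiment adds to the risk of an overdose. Once $\delta\le D^{-d}$, the cost is again proportional to $dD$, so an analysis in the limit $\delta\to0$ would miss the factor-$d$ saving.

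## References

- Amani, S., Alizadeh, M., and Thrampoulidis, C. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- Babb, J., Rogatko, A., and Zacks, S. Cancer phase I clinical trials: efficient dose escalation with overdose control. *Statistics in Medicine*, 1998.
- Camilleri, R., Wagenmaker, A., Morgenstern, J., Jain, L., and Jamieson, K. Active learning with safety constraints. arXiv:2206.11183, 2022.
- De Bonis, A. Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing. arXiv:1606.03200, 2016.
- Dorfman, R. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 1943.
- Eichhorn, B. H. and Zacks, S. Sequential search of an optimal dosage, I. *JASA*, 1973.
- Even-Dar, E., Mannor, S., and Mansour, Y. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- Gretta, L. and Price, E. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.
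- Karp, R. and Kleinberg, R. Noisy binary search and its applications. *SODA*, 2007.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Leighton, F. T., Maggs, B., and Rao, S. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
- Losalka, A. and Scarlett, J. Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*, 2023.
- Shang, X., Colin, I., Barlier, M., and Cherkaoui, H. Price of safety in linear best arm identification. arXiv:2309.08709, 2023.
- Sui, Y., Gotovos, A., Burdick, J., and Krause, A. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- Wang, Z., Wagenmaker, A., and Jamieson, K. Best arm identification with safety constraints. *AISTATS*, 2022. arXiv:2111.12151.
- White, R. E. and Manitpisitkul, P. Pharmacokinetic theory of cassette dosing in drug discovery screening. *Drug Metabolism and Disposition*, 2001.

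## A Linear Response Functions Proof

### A.1 Correctness of the Subroutines

The proof of the first lemma follows the approach of Gretta and Price (2023).

**Lemma 1.** For $c\le1$ and $\delta'\le1/2$, $\texttt{Cut}$ can be implemented with failure probability $\delta'$ using $O(\sigma^2c^{-2}\log(d/\delta'))$ pulls.

*Proof.* Let $m=|Q|$, and note that $p_0$ and $p_{m+1}$ are known without sampling. Call $j\in[m+1]$ *good* if $p_{j-1}\le4c$ and $p_j\ge2c$. The good indices form an interval containing $j^*=\min\{j:p_j\ge3c\}$.

Give every index weight one, and repeat the following $R=\lceil20\log_2(m+1)+200\log(2/\delta')\rceil$ times. Take a weighted median $j$. Estimate $p_j$ from $O(\sigma^2/c^2)$ pulls, so that the error exceeds $c$ with probability at most $1/20$. If the estimate is below $3c$, halve the weights of all indices $\le j$. Otherwise halve those of all indices $\ge j$.

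Each step multiplies the total weight by at most $3/4$. Hence the weight of $j^*$ is halved at least $R\log_2(4/3)-\log_2(m+1)\ge0.36R$ times. It is halved only when the median is good or the error exceeds $c$. By the Azuma–Hoeffding inequality, with probability $1-\delta'/2$ the latter occurs at most $0.1R$ times. In that case more than $R/4$ of the medians are good.

Sort the $R$ medians. The good ones are consecutive, so one of them sits at a position divisible by $\lceil R/4\rceil$. For each of these at most four candidates, estimate $p_{j-1}$ and $p_j$ to within $c/2$, with total failure probability $\delta'/2$. Return a candidate whose two estimates are at most $4.5c$ and at least $1.5c$, respectively, or any index if there is none. A good candidate passes this test, and any candidate that passes is a valid output. ∎

Let $\mathcal E$ be the event that all calls to $\texttt{Estimate}$ and $\texttt{Cut}$ succeed. Then $\mathbb P[\mathcal E]\ge1-\sum_m\delta/(4m^2)\ge1-\delta/2$. Every call has work $c^{-2}\ge1$, so for $N=\Omega(d)$,

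$$\text{a run with total work }O(N)\text{ uses }O(\sigma^2N\log(N/\delta))\text{ pulls.}\tag{2}$$

**Lemma 2.** Suppose $c\le1/32$ and every pool of $\mathcal P$ has load at most $1/2$ at $x$. Let $U$ be the sum of $g_i(x_i)$ over the drugs in these pools. On $\mathcal E$, the procedure $\texttt{Repack}(\mathcal P,x,c)$:

1. makes only pulls of toxicity at most $1$;
2. returns at most $1+U/c$ pools, each of load at most $8c$;
3. releases only drugs with $c\le g_i(x_i)\le1/2$;
4. makes at most $|\mathcal P|+2U/c$ calls.

*Proof.* Whenever the inner loop ends, $Q$ has load at most $5c$. So every set that is pulled has load at most $5c+1/2<1$.

Each removed prefix has load at least $c$, and these prefixes are disjoint. There are therefore at most $U/c$ of them, which bounds the numbers of pools and calls.

A removed prefix without its last drug $i$ has load at most $5c$. If $i$ is kept, then $g_i(x_i)\le3c$. If it is released, then $g_i(x_i)\ge c$, and $g_i(x_i)\le1/2$ because $i$ came from a pool of $\mathcal P$. ∎

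### A.2 Sample Complexity of PoolBAI-Linear

*Proof of Theorem 3.* Assume $\mathcal E$. At $\ell=1$ the single pool has load at most $1/2$. By Lemma 2, each step returns pools of load at most $1/4$, and these have load at most $1/2$ at the next step. Hence Lemma 2 always applies, all pulls are safe, and $b_i\mu_i\in[1/32,1/2]$.

Drug $i$ takes part in step $\ell$ only if $2^\ell a_{0,i}\mu_i/(4d)\le1/2$. So there are $O(\log d+\max_iL_i)$ steps, and the toxicities of drug $i$ over its steps sum to at most $1$. Write $U_\ell$ for the value of $U$ at step $\ell$, with $U_0=0$. Then $\sum_\ell U_\ell\le d$, and the number of calls in Stage 1 is at most

$$\sum_\ell(1+32U_{\ell-1}+64U_\ell)=O(d+\max_iL_i).$$

Each of these calls has constant work.

In Stage 2, $I_i$ contains $\rho_i$, so $i^*$ is never eliminated. The endpoints of $I_i$ are within

$$\frac{2\alpha(1+\rho_i)}{b_i\mu_i-2\alpha}\le128\alpha(1+\rho_{i^*})$$

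of $\rho_i$. Thus $i$ is eliminated once $256\alpha(1+\rho_{i^*})<\Delta_i$. The work per epoch grows geometrically, and $i^*$ is sampled only as long as some other drug remains. Stage 2 therefore has work $O(H_{\rm lin})$. Since $d\le2H_{\rm lin}$, the result follows from (2). ∎

## B Lower Bound Proof

Fix a $\delta$-PAC Safe algorithm and an instance, and let $\beta=\frac12\sigma^2\log(1/\delta)$. Let $\mathcal G$ be the event that all pulls are safe and $i^*$ is returned. For the high-probability versions of the theorems, include $\{\tau\le T\}$ in $\mathcal G$. In both cases $\mathbb P[\mathcal G]\ge1-2\delta$, and it suffices to bound $\mathbb E[\tau\mathbb 1_{\mathcal G}]$ from below. We will repeatedly use

$$1-2\delta-2\delta^{1/4}\ge1/3 .$$

**Lemma 3.** Let $(f',g')$ be another instance of the same setting, and put

$$V_t=\sum_{s\le t}\Big[(f(a_s)-f'(a_s))^2+(g(a_s)-g'(a_s))^2\Big].$$

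Let $\zeta$ be the first $t\ge0$ at which, after $t$ observations, the algorithm errs for $(f',g')$. This means that it selects a pull that is unsafe there, or that the best drug there is unique and it returns another. Then

$$\mathbb P[\zeta<\infty,\ V_\zeta\le\beta]\le\delta^{1/4}.$$

*Proof.* Call the event $A$, and let $\mathbb P'$ be the law under $(f',g')$, so that $\mathbb P'[A]\le\delta$. Let $Z_t$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ after $t$ observations. By the Gaussian moment generating function, $Z_t^2e^{-V_t/\sigma^2}$ is a nonnegative $\mathbb P'$-martingale with mean one. Cauchy–Schwarz and optional stopping give

$$\mathbb P[A]=\mathbb E'[Z_\zeta\mathbb 1_A]\le\big(\delta\,e^{\beta/\sigma^2}\big)^{1/2}=\delta^{1/4}.\qquad∎$$

### B.1 Linear Response

*Proof of Theorem 1.* Fix $i\ne i^*$, and write $\rho=\rho_{i^*}$.

**Comparison.** The distance from $(\theta_i,\mu_i)$ to the line $\theta=\rho\mu$ is $r=\mu_i\Delta_i/\sqrt{1+\rho^2}\le\mu_i$. Its projection onto that line has second coordinate $\mu_i(1+\rho\rho_i)/(1+\rho^2)\in(0,\mu_i]$, so $a_{0,i}$ remains safe there.

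Replace $(\theta_i,\mu_i)$ by this projection and add $r$ to the first coordinate. Now $i$ is the unique best drug, and $V_\tau\le4r^2\sum_ta_{t,i}^2$. By Lemma 3, with probability at least $1/3$ both $\mathcal G$ and $V_\tau>\beta$ hold. Hence

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t(a_{t,i}\mu_i)^2\Big]\ge\frac\beta{12}\cdot\frac{1+\rho^2}{\Delta_i^2}.$$

A safe pull has $\sum_i(a_{t,i}\mu_i)^2\le1$. Summing over $i$ gives $\mathbb E[\tau\mathbb 1_{\mathcal G}]\ge\beta H_{\rm lin}/12$.

**Escalation.** For $x\in[a_{0,i},1/\mu_i]$, let

$$Y(x)=x^{-2}\sum_ta_{t,i}^2\mathbb 1\{a_{t,i}\le x\}.$$

If drug $i$ is ever given a dose above $x$, the algorithm errs for the instance with $\mu_i$ replaced by $1/x$, and $V_\zeta\le Y(x)$. If it is not and $\mathcal G$ holds, the algorithm errs for the comparison instance above, and $V_\zeta\le4Y(x)$ because $r\le1/x$. Two applications of Lemma 3 give $\mathbb E[\mathbb 1_{\mathcal G}Y(x)]\ge\beta/12$.

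Integrate this against $dx/x$. Since $\int_a^\infty a^2x^{-3}dx=1/2$ for $a>0$, we obtain

$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\#\{t:a_{t,i}>0\}\big]\ge\beta L_i/6 .$$

Each of these counts is at most $\tau$. For an unpooled algorithm their sum is at most $\tau$. ∎

### B.2 Fast Trajectories Contain a Leap

This subsection is deterministic and concerns the monotonic setting. Fix $k\in[d]$, and let $S_k$ attain the maximum in $C_k$. For $i\ne i^*$, define the nondecreasing weights

$$\omega_i(x)=\mathbb 1\{i\in S_k\}+\min\{1,kg_i(x)\}\in[0,2].$$

They satisfy

$$\sum_{i\ne i^*}\int_0^{D_i}\omega_i=C_k,\qquad\text{and}\qquad\sum_{i\ne i^*}\omega_i(a_i)\le3k\ \text{ for every safe }a.\tag{3}$$

Fix an integer $n\ge1$ and a sequence of pulls, and let $\bar a_{t,i}=\min\{a_{t,i},D_i\}$. Let $q_i(t)$ be the $n$-th largest entry of the list consisting of $n$ zeros and $\bar a_{1,i},\dots,\bar a_{t-1,i}$. The *lead* of drug $i$ in round $t$ is $\lambda_i(t)=(\bar a_{t,i}-q_i(t))_+$. Round $t$ is a *leap* if its $k$ largest leads sum to more than $5$.

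**Lemma 4.** Suppose that $a_1,\dots,a_T$ are safe, contain no leap, and give every $i\ne i^*$ a dose above $D_i-1/2$. Then $T\ge n(C_k-12d)/25$.

*Proof.* Let $F_i(x)=\int_0^x\omega_i$, and let $\Phi_i$ be the sum of $F_i$ over the $n$ largest entries of the list of drug $i$. Initially $\Phi_i=0$. If $\lambda_i(t)>0$, round $t$ replaces the entry $q_i(t)$ by $\bar a_{t,i}$, and otherwise it changes nothing. So $\Phi_i$ increases by at most $\omega_i(a_{t,i})\lambda_i(t)$.

The $k$ largest leads contribute at most $2\cdot5$ to the increase of $\sum_{i\ne i^*}\Phi_i$. Every other lead is at most $5/k$, so by (3) the others contribute at most $15$. Hence $\sum_{i\ne i^*}\Phi_i\le25T$ at the end.

When drug $i$ receives a dose above $D_i-1/2$, its lead is at most $5$, so $q_i(t)\ge D_i-6$. From then on $\Phi_i\ge n(F_i(D_i)-12)$. Summing over $i\ne i^*$ and using (3) proves the claim. ∎

Given nondecreasing 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, define

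$$g_i^\phi=\tfrac14g_i+\tfrac34\max\{g_i,\phi_i\}.\tag{4}$$

With $f$ unchanged, this is again a monotonic instance, and $0\le g_i^\phi-g_i\le\phi_i$. Any $a$ with $\sum_i\phi_i(a_i)\ge3$ is unsafe for it, because $9/4>1+\epsilon$.

**Lemma 5.** There is a family of at most $(dD)^{3k}$ instances, not depending on the pulls, with the following property. If round $t$ is a leap, then for some member of the family $a_t$ is unsafe and $V_{t-1}\le9(n-1)$.

*Proof.* A *cell* is a drug $i$ together with an interval $[m/k,(m+1)/k]\subseteq[0,D_i]$, where $m$ is an integer. There are at most $dkD$ cells. So there are at most $(edD/3)^{3k}\le(dD)^{3k}$ sets $J$ of $3k$ cells. For each $J$, let $\phi_i(x)$ be the length of the part of $[0,x]$ covered by cells of $J$ belonging to drug $i$, and form the instance (4).

The interval $[q_i(t),q_i(t)+\lambda_i(t)]$ contains at least $k\lambda_i(t)-2$ cells. At a leap these intervals therefore contain at least $5k-2k=3k$ cells in total. Let $J$ consist of $3k$ of them, and write $\phi(a)=\sum_i\phi_i(a_i)\le3$. Then $\phi(a_t)=3$, so $a_t$ is unsafe.

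For $s<t$, the inequality $\phi_i(a_{s,i})>0$ requires $\bar a_{s,i}>q_i(t)$. For each $i$ this holds in at most $n-1$ rounds. Hence $\sum_{s<t}\phi(a_s)\le3(n-1)$, and

$$V_{t-1}\le\sum_{s<t}\phi(a_s)^2\le9(n-1).\qquad∎$$

### B.3 Monotonic Response

*Proof of Theorem 2.* For $i\ne i^*$, let $N_i=\#\{t:a_{t,i}>D_i-1/2\}$. In such a round $g_i(a_{t,i})\ge1/2$, so $\sum_iN_i\le4\tau$ on $\mathcal G$.

**Step 1: comparison.** We use two alternative instances, in each of which $i$ is the unique best drug.

In the first, add to $f_i$ a function that rises linearly from $0$ to $2\Delta_i$ on $[D_i-1/2,D_i]$ and is constant elsewhere. Then $V_\tau\le4\Delta_i^2N_i$. The two instances generate the same observations as long as $N_i=0$, so

$$\mathbb P[\,i^*\text{ is returned and }N_i=0\,]\le\delta.\tag{5}$$

For the second, let $R=g_i^{-1}(1+\epsilon)$. Keep $g_i$ on $[0,D_i-\epsilon/2]$, continue it linearly to the value $1$ at $R+1$, and give it slope one afterwards. Add to $f_i$ a function that rises linearly from $0$ to $2\Delta_i$ on $[R,R+1]$ and is constant elsewhere. On $\mathcal G$ all doses of drug $i$ are at most $R$, so $V_\tau\le4\epsilon^2N_i$.

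Lemma 3 now gives $\mathbb E[N_i\mathbb 1_{\mathcal G}]\ge\beta/(12\min\{\Delta_i,\epsilon\}^2)$. Therefore

$$\mathbb E[\tau\mathbb 1_{\mathcal G}]\ge\beta H_{\rm mon}/96\ge\beta d/192.\tag{6}$$

Because of (6), additive losses of $O(\beta d)$ in the remaining steps affect only the constants.

**Step 2: one hidden rise.** Fix $i\ne i^*$ and $x\in[0,D_i-4]$. Use (4) with $\phi_i(u)=(u-x)_+$ and all other $\phi_{i'}$ equal to zero. Let $M_i(x)=\#\{t:x<a_{t,i}<x+3\}$. If $N_i>0$, the algorithm errs for this instance with $V_\zeta\le9M_i(x)$. By (5) and Lemma 3, $\mathbb E[M_i(x)\mathbb 1_{\mathcal G}]\ge\beta/27$.

Integrating against any nondecreasing weight $\omega:\mathbb R_+\to[0,2]$ gives

$$3\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{t:\,a_{t,i}>0}\omega(a_{t,i})\Big]\ge\frac\beta{27}\Big(\int_0^{D_i}\omega-8\Big).$$

This is trivially true also when $D_i<4$. For an unpooled algorithm, take $\omega\equiv1$ and sum over $i$ to obtain the last claim of the theorem. For a general algorithm, take the weights in (3) with $k=1$ to obtain

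$$\mathbb E[\tau\mathbb 1_{\mathcal G}]\ge\beta(C_1-8d)/243.$$

If $\delta>(dD)^{-24}$, then $k_\delta\le24$, and (1) completes the proof.

**Step 3: many hidden rises.** Suppose $\delta\le(dD)^{-24}$, and set

$$k=\min\Big\{d,\Big\lfloor\frac{\log(1/\delta)}{24\log(dD)}\Big\rfloor\Big\}\ge\frac{k_\delta}{48},\qquad n=1+\lfloor\beta/9\rfloor .$$

By Lemmas 3 and 5 and a union bound, a leap occurs with probability at most

$$(dD)^{3k}\delta^{1/4}\le\delta^{1/8}\le1/8 .$$

So by (5), with probability at least $1-2\delta-d\delta-1/8\ge1/2$, both $\mathcal G$ and the hypotheses of Lemma 4 hold. Hence

$$\mathbb E[\tau\mathbb 1_{\mathcal G}]\ge\beta(C_k-12d)/450 .$$

Together with (1) and (6), this proves the theorem. ∎

*Proof of Proposition 1.* The first claim follows from (5) and a union bound. For the second, take $k=d$ and $n=1+\lfloor B/9\rfloor$. A $B$-certified run is safe, and by Lemma 5 it has no leap. Apply Lemma 4 and use $C_d\ge\sum_{i\ne i^*}D_i$. ∎

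## C Monotonic Response Functions Proof

### C.1 Controlling the Loads

Regard the delays of all attempts as drawn in advance. Within an attempt, let $\tilde g_i(y)=\min\{g_i(y_+),1\}$ and

$$X_{i,\ell}=\tilde g_i(\ell h-r_i)-\tilde g_i((\ell-1)h-r_i).$$

**Lemma 6.** Let $\mathcal E'$ be the event that $\sum_iX_{i,\ell}\le1/4$ for every $\ell\ge1$, in every attempt with $k_j<d$. Then $\mathbb P[\mathcal E']\ge1-\delta/4$.

*Proof.* Fix such an attempt. For each $\ell$, the variables $X_{i,\ell}\in[0,h]$ are independent over $i$. Moreover,

$$\sum_\ell X_{i,\ell}\le1,\qquad\mathbb E X_{i,\ell}\le\frac1W\int_{\mathbb R}\big(\tilde g_i(y)-\tilde g_i(y-h)\big)dy=\frac hW .$$

Let $A_{i,\ell}$ be the event that $\sum_{i'\ne i}X_{i',\ell}>kh$. It is independent of $X_{i,\ell}$, and Chernoff's bound gives

$$\mathbb P[A_{i,\ell}]\le\Big(\frac{ed}{kW}\Big)^k\le16^{-k}2^{-jk}.$$

Since $1/4=(k+1)h$, we have

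$$\mathbb 1\Big\{\sum_iX_{i,\ell}>\tfrac14\Big\}\le4\sum_iX_{i,\ell}\mathbb 1_{A_{i,\ell}} .$$

Take expectations and sum over $\ell$. The attempt violates $\mathcal E'$ with probability at most $4d\cdot16^{-k}2^{-jk}$. Because $jk\ge j+\log_2(d/\delta)$, this is at most $2^{-j}\delta/4$. Summing over $j$ finishes the proof. ∎

**Lemma 7.** On $\mathcal E$, if $g_i(x)\le v$, then $\texttt{Climb}_i(x,v,\alpha)$ pulls only doses of toxicity at most $v$, and it returns a dose with toxicity in $[v-3\alpha,v]$. On $\mathcal E\cap\mathcal E'$, Lemma 2 applies to every call of $\texttt{Repack}$ in Algorithm 2, and all pulls are safe.

*Proof.* $\texttt{Climb}$ advances only if $g_i(x)<v-\alpha$, in which case $g_i(x+\alpha)<v$. It stops only if $g_i(x)\ge v-3\alpha$. It must stop because $g_i$ is unbounded.

An attempt with $k=d$ never calls $\texttt{Repack}$. In any other attempt, suppose that every pool has load at most $1/4$ at $x(\ell-1)$. This holds for $\ell=1$ with $x(0)=0$. Each drug in a pool then has $g_i(x_i(\ell))\le1/4+h<1$, so its toxicity increases by exactly $X_{i,\ell}$. On $\mathcal E'$, every pool therefore has load at most $1/2$ at $x(\ell)$. Lemma 2 applies and restores the bound $1/4$.

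Finally, every call of $\texttt{Climb}$ starts at toxicity at most $1$ and has $1\le v\le1+\epsilon$. ∎

### C.2 Bounding the Work of an Attempt

**Lemma 8.** There is an absolute constant $K$ with the following property. On $\mathcal E'$, if attempt $j$ is run without its budget and all its calls succeed, its work is at most

$$K\big(C_{k_j}+D_{i^*}+dk_j^3+2^jd\big).$$

*Proof.* Write $k=k_j$ and $A_i=\int_0^{D_i}\min\{1,kg_i\}$, so that $\sum_iA_i\le C_k+D_{i^*}$.

**Climbing.** Drug $i$ needs work $O(1+D_i-b_i)$. A released drug has $g_i(b_i)\ge1/(32k)$, so $D_i-b_i\le32A_i$. At most $k$ drugs are not released, and their values of $D_i$ sum to at most $C_k+D_{i^*}$. Climbing thus has work $O(d+C_k+D_{i^*})$. This settles the case $k=d$, so assume $k<d$.

**Number of steps.** Let $T$ be the number of calls to $\texttt{Repack}$, and let $D'$ be the $(k+1)$-st largest of $D_1,\dots,D_d$. At least $k$ suboptimal drugs have $D_i\ge D'$, so $kD'\le C_k$.

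If step $\ell+1$ is executed, some drug with $D_i\le D'$ is still in a pool after step $\ell$. For that drug, $\ell h-W\le x_i(\ell)<D_i$. Hence

$$T\le1+(D'+W)/h=O(C_k+2^jd).$$

**Work of the steps.** Let $U_\ell$ be the value of $U$ at step $\ell$, with $U_0=0$. By Lemma 2, step $\ell$ has work $O\big(s_\ell^2(1+s_{\ell-1}U_{\ell-1}+s_\ell U_\ell)\big)$. Since $\sum_{\ell\le T}s_\ell^2\le2T$, the total is

$$O\Big(T+\sum_\ell\pi_\ell U_\ell\Big),\qquad\pi_\ell=s_\ell^3+s_{\ell+1}^3 .$$

The $\pi_\ell$ sum to at most $4k^3$ over any $k^3$ consecutive steps.

Suppose drug $i$ takes part in steps $1,\dots,T_i$, and let $u_\ell=g_i(x_i(\ell))$. This sequence is nondecreasing and at most $1/2$. Split these steps into consecutive blocks of length $k^3$, the last possibly shorter. The last three blocks contribute at most $6k^3$ to $\sum_\ell\pi_\ell u_\ell$. Any other block contributes at most four times the sum of $u_\ell$ over the next block. Therefore

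$$\sum_{\ell\le T_i}\pi_\ell u_\ell\le6k^3+4\sum_{\ell\le T_i-k^3}u_\ell .$$

If $\ell\le T_i-k^3$, some multiple of $k^3$ lies in $[\ell,T_i-1]$, and drug $i$ stayed in a pool at that step. Lemma 2 then gives $u_\ell\le1/(4k)$.

For those $\ell\le T_i-k^3$ with $x_i(\ell)>0$, the intervals $[x_i(\ell),x_i(\ell)+h]$ have disjoint interiors and lie in $[0,D_i]$. On each of them, $\min\{1,kg_i\}\ge ku_\ell$. The other $\ell$ have $u_\ell=0$. Hence

$$\sum_{\ell\le T_i-k^3}u_\ell\le\frac{A_i}{kh}\le8A_i .$$

Summing over $i$ gives $\sum_\ell\pi_\ell U_\ell=O(dk^3+C_k+D_{i^*})$. ∎

### C.3 Sample Complexity of PoolBAI-Monotonic

*Proof of Theorem 4.* Assume $\mathcal E\cap\mathcal E'$, which has probability at least $1-\delta$. Lemma 7 gives safety on every instance.

**Stage 1.** Let $k$ attain the minimum in $\Gamma$, and note that $\Gamma\ge d$. Let $j$ be the least positive integer with $4^jd\ge\max\{1,54K,4K^2\}\,\Gamma$.

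If $k<d$, then $4^j\ge(d/\delta)^{1/k}$, which gives $k_j\le1+2k\le3k$. If $k=d$, then $k_j\le k$. By (1), the bound of Lemma 8 is at most

$$27K\Gamma+K2^jd\le4^jd .$$

So attempt $j$ is completed if it is reached. The budgets grow geometrically, and Stage 1 has total work $O(\Gamma)$.

**Stage 2.** By Lemma 7, an epoch with accuracy $\alpha$ starts with $g_i(b_i)\in[1-6\alpha,1]$ and ends with $g_i(b_i)\in[1-3\alpha,1]$. If $3\alpha\le\epsilon$, it also gives $g_i(\bar b_i)\in[1,1+3\alpha]$. Thus $b_i\le D_i\le\bar b_i$ and $\rho_i\in I_i$, so $i^*$ is never eliminated.

Since $g_i$ is strictly increasing and $f_i$ is continuous, $I_i$ shrinks to $\{\rho_i\}$ as $\alpha\to0$. The algorithm therefore stops and returns $i^*$. This proves that it is $\delta$-PAC Safe without using Assumption 1.

Now impose Assumption 1, and note that $1-6\alpha\ge1/2$. The doses of drug $i$ within an epoch span at most $9\kappa\alpha$, so the epoch makes $O(\kappa)$ calls per drug. The length of $I_i$ is at most $6\kappa\alpha+4\alpha\le10\kappa\alpha$. Hence $i$ is eliminated once $3\alpha\le\epsilon$ and $20\kappa\alpha<\Delta_i$.

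Summing geometric series, Stage 2 has work $O(\kappa^3H_{\rm mon})$. Applying (2) finishes the proof. ∎

### C.4 Interpreting the Complexity

*Proof of Corollary 1.* For the first bound, take $k=\min\{d,\lceil\log(d/\delta)\rceil\}$ and use (1).

For the second, take $k=\min\{d,12k_\delta\}$. By (1), $C_k+dk^3=O(C_{k_\delta}+dk_\delta^3)$. If $k<d$, then $1/\delta\le(dD)^{k_\delta}$, so by Young's inequality

$$d(d/\delta)^{1/k}\le d(dD)^{1/6}\le D+d^{7/5}.$$

Finally, $D\le D_{i^*}+C_{k_\delta}$. ∎

*Proof of Corollary 2.* Here $D_i=D$ for all $i$, $H_{\rm mon}=5(d-1)$, and Assumption 1 holds with $\kappa=1$. Also

$$\int_0^D\min\{1,kg_i\}\le\frac{kD}{2d}+1,$$

so $C_k=\Theta(kD)$. Since $D\ge d^4$ and $\delta\le1/D$, we have $k_\delta=\Theta(\min\{d,\log(1/\delta)/\log D\})$. Corollary 1 gives $N=O(k_\delta D)$, and hence $\log(N/\delta)=O(\log(1/\delta))$. Theorems 2 and 4 now give matching bounds. ∎
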